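\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Net}{\mathcal{C}}
\newcommand{\fbar}{\overline{f}}
\newcommand{\tr}{\operatorname{tr}}

\title{Optimal Rates for Robust Stochastic Convex Optimization\\ via a Determinant Supermartingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao, Lowy, Zhou, and Wright showed that stochastic convex optimization (SCO) from $\epsilon$-corrupted samples can be solved in polynomial time with excess risk $\tilde O(\sigma D\sqrt\epsilon+\sigma D\sqrt{d\log(1/\tau)/n})$, given a smooth population risk and gradients with bounded covariance. The difficulty of their theorem lies in an imported result on robust mean estimation, whose proof uses minimax duality, matrix concentration, and Talagrand's inequality. We give a short, self-contained proof of the theorem. We scan the clean gradients once and discard any that would more than halve the determinant of a certain matrix $A$. If $N$ counts the discarded gradients, then $2^N/\det A$ is a \emph{supermartingale}. This quantity bounds the number of discards and, after one Gaussian integral, the mean of what remains. The only tail bound we use is \emph{Markov's inequality}.
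\end{abstract}

\section{Introduction}
Training data often come from sources that the learner cannot audit, and a few planted samples can move an empirical gradient arbitrarily far. A natural defense is to run gradient descent with a robust estimate of the gradient \cite{prasad,sever}, using the efficient high-dimensional mean estimators of \cite{dkk16,dkk17}.

Gao, Lowy, Zhou, and Wright \cite{glzw} proved that this defense attains the minimax excess risk up to logarithmic factors, with no Lipschitz or smoothness condition on individual samples. Their algorithm evaluates gradients only on a finite net of the domain, and their analysis takes a union bound over that net. The net is exponentially large, so the estimator must fail with exponentially small probability, although the gradients have only two moments. They obtain this guarantee from Diakonikolas, Kane, and Pensia \cite{dkp}, whose argument makes up most of a complete proof.

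In this work, we replace that argument by a one-page computation. We also prove every remaining step, so no result from robust statistics or optimization is taken as a black box.

\subsection{Problem Setup and Motivation}
\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean or spectral norm, $\preceq$ for the semidefinite order, and $\Pi_\W$ for Euclidean projection onto $\W$. Logarithms are natural.

Let $p^*$ be a distribution over functions $f:\W\to\R$, with population risk $\fbar(w)=\E f(w)$. The excess risk of a point $w$ is $\fbar(w)-\min_\W\fbar$. The model and assumptions are those of \cite{glzw}.

\begin{definition}[$\epsilon$-contamination]
Clean samples $f_1,\dots,f_n$ are drawn independently from $p^*$. After seeing all of them, an adversary overwrites at most $\epsilon n$. The learner receives the resulting list $\tilde f_1,\dots,\tilde f_n$.
\end{definition}

\begin{assumption}\label{as:main}
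The following hold for some $D,\bar\beta,\sigma>0$.
\begin{enumerate}
\item $\W\subset\R^d$ is convex and compact, with diameter at most $D$.
\item $\fbar$ is convex, and $\nabla\fbar$ is $\bar\beta$-Lipschitz.
\item Almost every $f$ is differentiable. At each $w\in\W$, the vector $\nabla f(w)$ has mean $\nabla\fbar(w)$ and covariance at most $\sigma^2I$.
\end{enumerate}
\end{assumption}

Under these assumptions, even the clean gradients need not have an exponentially concentrated sample mean or covariance. Some must be set aside before the adversary is considered at all. The theorem of \cite{glzw} therefore turns on one question:
\begin{quote}
Which clean gradients should be discarded, and why are there so few of them?
\end{quote}

\subsection{Our Contributions}
\begin{enumerate}
\item An Elementary Construction of Good Sets (Section~\ref{sec:good}): We answer the question with an explicit rule, analyzed by a determinant supermartingale. This is the new ingredient.
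\item A Self-Contained Proof of the Optimal Rate (Section~\ref{sec:main}): We deduce the main theorem of \cite{glzw}, the excess risk bound for their Algorithm~1, with explicit constants. As in their work, the algorithm runs in polynomial time, the corruption term has no logarithmic factor, and any deterministic stability-based estimator may be used.
\end{enumerate}
The net-based algorithm and its descent analysis are from \cite{glzw}, and the filter we use is standard. The matching lower bound of \cite{glzw} is a separate result, which we do not revisit. Table~\ref{tab} compares the available routes to the estimation guarantee.

\begin{table}[htb]
\centering
\begin{tabular}{@{}lp{0.66\textwidth}@{}}
\toprule
\textbf{Route} & \textbf{Tools for the probabilistic step}\\
\midrule
\cite{dkp}, used in \cite{glzw} & Minimax duality, truncation, symmetrization and contraction, matrix Bernstein and Talagrand inequalities, rounding of weights\\[2pt]
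\cite{hlz} & Bucketing, the Lugosi--Mendelson theorem \cite{lm}, convex duality, randomized rounding\\[2pt]
\cite{ort} & Uniform concentration of counting and truncation processes\\[2pt]
Lemma~\ref{lem:good} & Rank-one determinant formula, a Gaussian integral, Markov's inequality\\
\bottomrule
\end{tabular}
\caption{Routes to robust mean estimation with exponentially small failure probability under bounded covariance. Each also needs a deterministic analysis of an estimator.}\label{tab}
\end{table}

\section{Revisiting the Existence of Good Sets}\label{sec:prior}
Informally, a set of samples is ``good'' if it omits few points, has a bounded second moment matrix, and has a mean close to the true mean. Filtering succeeds whenever a good set exists, so the task is to prove existence.

The proof in \cite{dkp} relaxes subsets to weights and dualizes. This produces an empirical process indexed by positive semidefinite matrices, which must be truncated and bounded uniformly. A second reweighting corrects the mean, and the weights are then rounded to a subset. Hopkins, Li, and Zhang \cite{hlz} work with bucket means and convert the combinatorial center of \cite{lm} into a spectral one. Oliveira, Rico, and Thompson \cite{ort} sharpen the empirical process approach. They remove a logarithmic loss in \cite{dkp} without bucketing, and they also treat higher moments. Our lemma has no such loss either, but its novelty is the proof rather than the rate.

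The closest argument to ours is that of Charikar, Steinhardt, and Valiant \cite[Appendix~B.1]{csv}, from whom we take the idea of scanning the samples against a moving spectral barrier. They use the barrier method of Batson, Spielman, and Srivastava \cite{bss} and bound the rejection probability separately at each step. To discard only an $\alpha$-fraction, they pay a factor $1/\alpha$ in the second moment and have failure probability $e^{-\alpha^2n/16}$. Bucketing could compensate for these losses, at the price of changing the estimator.

We instead charge rejections to a determinant over the whole scan. This removes the barrier-shift calculation, incurs neither loss, and also controls the mean. Determinant potentials appear in other sequential selection problems, such as online row sampling \cite{cmp}. For the mean, we borrow Catoni's function $1+x+x^2/2$ \cite{catoni} and the device of averaging over a Gaussian direction, as in \cite{cg}.

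\section{Optimal Rates for Robust SCO}\label{sec:main}
Let $\xi=\sigma\sqrt\epsilon/\bar\beta$. Before seeing the data, fix a net $\Net\subset\W$ of size at most $M$ and a map $R:\W\to\Net$ with $\|R(w)-w\|\le\xi$ for all $w$. The nearest-point map of any $\xi$-net will do. For a failure probability $\tau\in(0,1)$, set
\begin{equation}\label{eq:params}
k=\epsilon n+\log\frac{2M}{\tau},\qquad
\rho=\sigma\sqrt{2n\Big(1+\frac dk\Big)},\qquad
\delta=\sqrt{\frac{d+k}{n}}.
\end{equation}
Algorithm~\ref{alg:gd} is the method of \cite{glzw}. For its estimator we take Algorithm~\ref{alg:filter}, the filter of \cite{dkk16,dkk17} with soft downweighting (see, e.g., \cite{dhl}).

\begin{algorithm}[H]
\caption{Projected Gradient Descent on a Net \cite{glzw}}\label{alg:gd}
\begin{algorithmic}[1]
\State \textbf{Input:} $\tilde f_1,\dots,\tilde f_n$, a point $w_0\in\W$, and an iteration count $T$.
\For{$t=1,\dots,T$}
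\State Let $g_t$ be the output of the estimator on $\{\nabla\tilde f_i(R(w_{t-1}))\}_{i=1}^n$.
\State $w_t\gets\Pi_\W(w_{t-1}-g_t/\bar\beta)$.
\EndFor
\State \textbf{Output:} $\hat w_T=\frac1T\sum_{t=1}^Tw_t$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Filter}\label{alg:filter}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_1,\dots,x_n\in\R^d$ and $\rho$. Set all weights $h_i$ to $1$.
\While{some weight is positive}
\State $m\gets\sum_ih_ix_i/\sum_ih_i$.
\State Let $\lambda$ be the top eigenvalue of $\sum_ih_i(x_i-m)(x_i-m)^\top$, with unit eigenvector $v$.
\State If $\lambda\le49\rho^2$, \textbf{return} $m$.
\State $s_i\gets(v\cdot(x_i-m))^2$ for all $i$, and $s_{\max}\gets\max\{s_i:h_i>0\}$.
\State $h_i\gets h_i(1-s_i/s_{\max})$ for all $i$.
\EndWhile
\State \textbf{return} $0$.
\end{algorithmic}
\end{algorithm}

\textbf{Efficient Implementation:} Following \cite{glzw}, we can take the net to be a grid. Obtain $z(w)\in\mathbb Z^d$ by rounding each coordinate of $\sqrt d\,(w-w_0)/\xi$ toward zero, and put $R(w)=\Pi_\W(w_0+\xi z(w)/\sqrt d)$. Projection is nonexpansive, so $\|R(w)-w\|\le\xi$. Since $\|z(w)\|_1\le\sqrt d\,\|z(w)\|\le dD/\xi$, the range $\Net$ of $R$ satisfies
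\begin{equation}\label{eq:grid}
|\Net|\le\sum_{z\in\mathbb Z^d}e^{d-\xi\|z\|_1/D}
=e^d\Big(1+\frac{2}{e^{\xi/D}-1}\Big)^d
\le e^d\Big(1+\frac{2D}{\xi}\Big)^d=:M.
\end{equation}
An iteration then needs $n$ gradients, two projections, and at most $n$ rounds of the filter, because every update zeroes a positive weight. With $T=\lceil\bar\beta D/(\sigma\delta)\rceil$, the running time is polynomial in the same sense as in \cite{glzw}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:main} hold, and let $k\le n/64$ and $T\ge\bar\beta D/(\sigma\delta)$. With probability at least $1-\tau$, Algorithm~\ref{alg:gd} with Algorithm~\ref{alg:filter} satisfies
\[
\fbar(\hat w_T)-\min_\W\fbar\le36\,\sigma D\sqrt{\epsilon+\frac{d+\log(2M/\tau)}{n}}.
\]
In particular, for the grid \eqref{eq:grid}, the excess risk is
\[
O\Bigg(\sigma D\sqrt\epsilon+\sigma D\sqrt{\frac{d\log\big(2+\bar\beta D/(\sigma\sqrt\epsilon)\big)+\log(1/\tau)}{n}}\Bigg).
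\]
\end{theorem}

For $\tau\le1/2$, this gives the bound $\tilde O(\sigma D\sqrt\epsilon+\sigma D\sqrt{d\log(1/\tau)/n})$ of \cite{glzw}, whose $\tilde O$ also hides the logarithm arising from the net. The excess risk is $O(\sigma D\sqrt\epsilon)$ once $n=\tilde\Omega(d/\epsilon)$.

\begin{remark}
With $M=|\Net|$, the condition $k\le n/64$ says that $\epsilon+\log(2|\Net|/\tau)/n$ is below a small constant. This condition is implicit in \cite{glzw}. It is the hypothesis $\epsilon'\le c$ of the estimation lemma in their Appendix~C, which they apply with failure probability $\tau/|\Net|$.
\end{remark}

\begin{remark}\label{rem:stable}
Up to constants, Theorem~\ref{thm:main} holds with any deterministic stability-based estimator in place of Algorithm~\ref{alg:filter}. Appendix~\ref{app:stable} checks this.
\end{remark}

\subsection{Proof Sketch of Theorem~\ref{thm:main}}
At a fixed net point, the clean gradients contain a good set except with probability $2e^{-k}\le\tau/M$ (Section~\ref{sec:good}). The set stays good when the corrupted indices are removed, so the filter estimates the gradient within $O(\sigma\delta)$ (Appendix~\ref{app:filter}). A union bound and smoothness extend this accuracy to every iterate, and the usual telescoping sum bounds the excess risk by $O(\sigma\delta D)$ (Appendix~\ref{app:main}).

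\section{Good Sets from a Determinant Supermartingale}\label{sec:good}
The vectors $Y_i$ below will be the clean gradients at one net point, centered and divided by $\rho$. The selection rule is used only in the analysis, so it may depend on the true mean.

\begin{lemma}\label{lem:good}
Let $k>0$ and $\gamma=\frac{k}{2n(d+k)}$. Let $Y_1,\dots,Y_n\in\R^d$ be independent, with $\E Y_i=0$ and $\E Y_iY_i^\top\preceq\gamma I$. With probability at least $1-2e^{-k}$, some $K\subseteq[n]$ satisfies
\[
n-|K|\le3k,\qquad \sum_{i\in K}Y_iY_i^\top\preceq I,\qquad \Big\|\sum_{i\in K}Y_i\Big\|\le4\sqrt k.
\]
\end{lemma}

\begin{proof}
\emph{1. Select the set.} Start from $A_0=(1-2n\gamma)I\succ0$. For $i=1,\dots,n$, put
\[
B_i=A_{i-1}+2\gamma I,\qquad q_i=Y_i^\top B_i^{-1}Y_i.
\]
If $q_i\le1/2$, keep $i$ and set $A_i=B_i-Y_iY_i^\top$. Otherwise, discard $i$ and set $A_i=B_i$. Since $Y_iY_i^\top\preceq q_iB_i$, every $A_i$ is positive definite. Let $K$ be the set of kept indices and $S=\sum_{i\in K}Y_iY_i^\top$. Then $A_n=I-S$, so $S\prec I$.

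\medskip\noindent
\emph{2. Count the discards.} Let $N_i$ be the number of discards in the first $i$ steps, and define
\[
Z_i=\frac{2^{N_i}}{\det A_i}.
\]
If $i$ is kept, then $\det A_i=(1-q_i)\det B_i$ and $1/(1-q_i)\le1+2q_i$. If $i$ is discarded, the numerator doubles and $2\le1+2q_i$. In both cases,
\[
\frac{Z_i}{Z_{i-1}}\le(1+2q_i)\frac{\det A_{i-1}}{\det B_i}
=(1+2q_i)\det(I-2\gamma B_i^{-1})
\le(1+2q_i)\,e^{-2\gamma\tr B_i^{-1}}.
\]
The last step applies $1-x\le e^{-x}$ to the eigenvalues of $I-2\gamma B_i^{-1}\succ0$. Given $Y_1,\dots,Y_{i-1}$, the matrix $B_i$ is fixed and $q_i$ has mean at most $\gamma\tr B_i^{-1}$. As $(1+x)e^{-x}\le1$, the sequence $Z_i$ is a supermartingale. Hence
\begin{equation}\label{eq:Z}
\E Z_n\le Z_0=(1-2n\gamma)^{-d}=(1+k/d)^d\le e^k.
\end{equation}

\medskip\noindent
\emph{3. Bound the mean.} Let $b=\sum_{i\in K}Y_i$ and $\psi(x)=1+x+x^2/2$. For every real $x$,
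\[
\psi(x)\ge\tfrac12\qquad\text{and}\qquad\psi(x)\ge\frac1{\psi(-x)}\ge e^{x-x^2/2},
\]
where we used $\psi(x)\psi(-x)=1+x^4/4$ and $1+y\le e^y$. Take an independent $g\sim\mathcal N(0,I)$ and put $Q=\E_g\prod_{i=1}^n\psi(g\cdot Y_i)$. By independence of the $Y_i$,
\begin{equation}\label{eq:Q}
\E Q\le\E_g\,e^{n\gamma\|g\|^2/2}=(1-n\gamma)^{-d/2}\le Z_0\le e^k.
\end{equation}
Now use the first lower bound on $\psi$ for discarded indices and the second for kept indices. Evaluating the Gaussian integral gives
\[
Q\ge2^{-N_n}\,\E_g\,e^{g\cdot b-g^\top Sg/2}
=\frac{\exp\big(\tfrac12b^\top(I+S)^{-1}b\big)}{2^{N_n}\sqrt{\det(I+S)}}
\ge\frac{e^{\|b\|^2/4}}{Z_n}.
\]
The last step holds because $0\preceq S\prec I$ implies $(I+S)^{-1}\succeq I/2$ and $\sqrt{\det(I+S)}\le1/\det(I-S)$.

\medskip
By Markov's inequality, \eqref{eq:Z}, and \eqref{eq:Q}, both $Z_n$ and $Q$ are at most $e^{2k}$ with probability at least $1-2e^{-k}$. On this event, $2^{N_n}\le Z_n\le e^{2k}$ gives $N_n\le3k$, and $e^{\|b\|^2/4}\le QZ_n\le e^{4k}$ gives $\|b\|\le4\sqrt k$.
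\end{proof}

\section{Conclusion and Future Work}
The optimal rate for robust SCO needs no empirical process theory. A determinant supermartingale produces a good set at every net point, and the rest of the proof is deterministic. Two questions remain. (1) The only extra logarithm in Theorem~\ref{thm:main} comes from the net. Can a polynomial-time algorithm avoid it? (2) Can a similar potential give the sharper stability bounds that hold under higher moments \cite{ort}?

\begin{thebibliography}{99}
\bibitem{bss} J.~Batson, D.~Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 2012.
\bibitem{catoni} O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2012.
\bibitem{cg} O.~Catoni and I.~Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. Preprint, 2017.
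\bibitem{csv} M.~Charikar, J.~Steinhardt, and G.~Valiant. Learning from untrusted data. \emph{STOC}, 2017. arXiv:1611.02315.
\bibitem{cmp} M.~Cohen, C.~Musco, and J.~Pachocki. Online row sampling. \emph{APPROX/RANDOM}, 2016.
\bibitem{dkk16} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, A.~Moitra, and A.~Stewart. Robust estimators in high dimensions without the computational intractability. \emph{FOCS}, 2016.
\bibitem{dkk17} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, A.~Moitra, and A.~Stewart. Being robust (in high dimensions) can be practical. \emph{ICML}, 2017.
\bibitem{sever} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, J.~Steinhardt, and A.~Stewart. Sever: a robust meta-algorithm for stochastic optimization. \emph{ICML}, 2019.
\bibitem{dkp} I.~Diakonikolas, D.~Kane, and A.~Pensia. Outlier robust mean estimation with subgaussian rates via stability. \emph{NeurIPS}, 2020. arXiv:2007.15618.
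\bibitem{dhl} Y.~Dong, S.~Hopkins, and J.~Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. \emph{NeurIPS}, 2019.
\bibitem{glzw} C.~Gao, A.~Lowy, X.~Zhou, and S.~J.~Wright. Optimal rates for robust stochastic convex optimization. \emph{FORC}, 2025. arXiv:2412.11003.
\bibitem{hlz} S.~Hopkins, J.~Li, and F.~Zhang. Robust and heavy-tailed mean estimation made simple, via regret minimization. \emph{NeurIPS}, 2020. arXiv:2007.15839.
\bibitem{lm} G.~Lugosi and S.~Mendelson. Sub-Gaussian estimators of the mean of a random vector. \emph{Ann. Statist.}, 2019.
\bibitem{ort} R.~I.~Oliveira, Z.~F.~Rico, and P.~Thompson. The optimization landscape of robust high-dimensional mean estimation: stability, moment adaptation, and mirror descent reweighting. arXiv:2611.14966, 2026.
\bibitem{prasad} A.~Prasad, A.~Suggala, S.~Balakrishnan, and P.~Ravikumar. Robust estimation via robust gradient estimation. \emph{J. R. Stat. Soc. B}, 2020.
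\end{thebibliography}

\appendix

\section{Analysis of Algorithm~\ref{alg:filter}}\label{app:filter}
We use the standard invariant that good points lose no more weight than the others \cite{dkk16,dhl}. We also use Cauchy--Schwarz in the following form, obtained by pairing with a unit vector:
\begin{equation}\label{eq:cs}
\sum_iu_iu_i^\top\preceq\lambda I\quad\Longrightarrow\quad\Big\|\sum_ia_iu_i\Big\|\le\Big(\lambda\sum_ia_i^2\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:filter}
Let $0<k\le n/64$. Suppose that $\mu\in\R^d$ and $G\subseteq[n]$ satisfy
\[
n-|G|\le4k,\qquad\sum_{i\in G}(x_i-\mu)(x_i-\mu)^\top\preceq\rho^2I,\qquad\Big\|\sum_{i\in G}(x_i-\mu)\Big\|\le5\rho\sqrt k.
\]
Then Algorithm~\ref{alg:filter} returns a point within $24\rho\sqrt k/n$ of $\mu$.
\end{lemma}

\begin{proof}
Translate and rescale so that $\mu=0$ and $\rho=1$. The weights stay in $[0,1]$. We show that every update preserves
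\begin{equation}\label{eq:inv}
\sum_{i\in G}(1-h_i)\le\sum_{i\notin G}(1-h_i),
\end{equation}
which holds initially. Suppose it holds at the start of a round. Then $\sum_{i\in G}(1-h_i)\le4k$, so $\sum_{i\in G}h_i\ge n-8k\ge7n/8$. Rearranging $\sum_ih_i(x_i-m)=0$ gives
\[
\Big(\sum_{i\in G}h_i\Big)m=\sum_{i\in G}x_i-\sum_{i\in G}(1-h_i)x_i+\sum_{i\notin G}h_i(x_i-m).
\]
The first term has norm at most $5\sqrt k$. By \eqref{eq:cs}, the second has norm at most $2\sqrt k$. The third has norm at most $2\sqrt{k\lambda}$, by \eqref{eq:cs} with $a_i=\sqrt{h_i}$ and $u_i=\sqrt{h_i}(x_i-m)$. Therefore
\[
\|m\|\le\frac{8\sqrt k}{n}\Big(1+\frac27\sqrt\lambda\Big).
\]
If $\lambda\le49$, the algorithm returns $m$, and this is the claimed bound. Otherwise, the triangle inequality and $8\sqrt{k/n}\le1$ give
\[
\Big(\sum_{i\in G}h_is_i\Big)^{1/2}\le1+\sqrt n\,\|m\|\le2+\frac27\sqrt\lambda\le\frac47\sqrt\lambda.
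\]
Thus $G$ contributes less than half of $\sum_ih_is_i=\lambda$. Index $i$ loses weight $h_is_i/s_{\max}$, so \eqref{eq:inv} is preserved. Each update zeroes a positive weight, while \eqref{eq:inv} keeps the total weight positive. Hence the algorithm reaches the case $\lambda\le49$ within $n$ rounds.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
\emph{1. Bound the gradient error.} Fix $u\in\Net$ and let $Y_i=(\nabla f_i(u)-\nabla\fbar(u))/\rho$, using the clean samples. Since $\sigma^2/\rho^2=k/(2n(d+k))$, Lemma~\ref{lem:good} applies. By a union bound, its conclusion holds at every $u\in\Net$ with probability at least $1-2Me^{-k}\ge1-\tau$. We work on this event, which does not depend on the adversary.

At a given $u$, obtain $G$ from $K$ by deleting the corrupted indices, of which there are at most $\epsilon n\le k$. Then $n-|G|\le4k$ and $\sum_{i\in G}Y_iY_i^\top\preceq I$. By \eqref{eq:cs}, $\|\sum_{i\in G}Y_i\|\le4\sqrt k+\sqrt k$. Lemma~\ref{lem:filter} now shows that the filter estimates $\nabla\fbar(u)$ within $24\rho\sqrt k/n=24\sqrt2\,\sigma\delta\le34\sigma\delta$. Taking $u=R(w_{t-1})$ and using $\bar\beta\xi=\sigma\sqrt\epsilon\le\sigma\delta$, we get
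\begin{equation}\label{eq:err}
\|g_t-\nabla\fbar(w_{t-1})\|\le35\sigma\delta\qquad\text{for all }t.
\end{equation}

\medskip\noindent
\emph{2. Sum the descent inequalities.} Let $w^*$ minimize $\fbar$ over $\W$. We use convexity and smoothness at $w_{t-1}$, then \eqref{eq:err}, and then the optimality condition for the projection that defines $w_t$:
\begin{align*}
\fbar(w_t)-\fbar(w^*)
&\le\nabla\fbar(w_{t-1})\cdot(w_t-w^*)+\tfrac{\bar\beta}2\|w_t-w_{t-1}\|^2\\
&\le g_t\cdot(w_t-w^*)+\tfrac{\bar\beta}2\|w_t-w_{t-1}\|^2+35\sigma\delta D\\
&\le\bar\beta(w_{t-1}-w_t)\cdot(w_t-w^*)+\tfrac{\bar\beta}2\|w_t-w_{t-1}\|^2+35\sigma\delta D\\
&=\tfrac{\bar\beta}2\big(\|w_{t-1}-w^*\|^2-\|w_t-w^*\|^2\big)+35\sigma\delta D.
\end{align*}
Averaging over $t$ and using convexity,
\[
\fbar(\hat w_T)-\fbar(w^*)\le\frac{\bar\beta D^2}{2T}+35\sigma\delta D\le36\sigma\delta D.
\]
Substituting \eqref{eq:params} and \eqref{eq:grid} gives the two stated bounds.
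\end{proof}

\section{Other Stability-Based Estimators}\label{app:stable}
This appendix is needed only for Remark~\ref{rem:stable}. We recall the definitions from \cite{dkp}. A finite set is \emph{$(\eta,\delta')$-stable} with respect to $\mu$ and $\sigma^2$ if every subset containing at least a $(1-\eta)$-fraction of it has mean within $\sigma\delta'$ of $\mu$, and second moment about $\mu$ within $\sigma^2\delta'^2/\eta$ of $\sigma^2I$. An estimator is \emph{stability-based} if, for some constant $C\ge1$, it has the following guarantee. Given $\epsilon'$ and an $\epsilon'$-corruption of a set that has a $(C\epsilon',\delta')$-stable subset of relative size at least $1-\epsilon'$, it returns a point within $O(\sigma\delta')$ of $\mu$.

Take $\epsilon'=3k/n\ge\epsilon$ and $\eta=C\epsilon'$, and assume $k\le n/(12C)$, so that $\eta\le1/4$. Fix $u\in\Net$, let $\mu=\nabla\fbar(u)$, and let $Y_i$ and $K$ be as in Appendix~\ref{app:main}. Then $|K|\ge(1-\epsilon')n$. Define
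\[
\delta'=\frac{10\rho}{\sigma}\sqrt{\frac\eta n}=10\sqrt{6C}\,\delta.
\]
Any $J\subseteq K$ with $|J|\ge(1-\eta)|K|$ has $|J|\ge n/2$, and \eqref{eq:cs} gives $\|\sum_{i\in J}Y_i\|\le4\sqrt k+\sqrt{\eta n}\le5\sqrt{\eta n}$. So the clean gradients indexed by $J$ have mean within $\sigma\delta'$ of $\mu$. Their second moment about $\mu$ lies between $0$ and $(2\rho^2/n)I$, as does $\sigma^2I$. These two matrices therefore differ in norm by at most $2\rho^2/n\le\sigma^2\delta'^2/\eta$.

Thus the clean gradients indexed by $K$ are $(\eta,\delta')$-stable, and the estimator has error $O(\sigma\delta)$ at every net point. The rest of Appendix~\ref{app:main} applies with different constants.

\end{document}
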